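# Strong equilibria in saturated WiFi infrastructure networks with heterogeneous uplink/downlink ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selfish WiFi stations that need uplink and downlink throughput in a fixed ratio have a reason to leave channel time to the Access Point (AP). Tinnirello, Giarré and Neglia showed that the resulting game has a single equilibrium with non-null utility, which is Pareto optimal if the stations share a small enough ratio. We strengthen this result in the same saturated slotted model. For a legacy AP with minimum contention window at least 16, and arbitrary finite ratios, we give a necessary and sufficient condition for Pareto optimality, and prove that it also characterizes resistance to every coalition. We then remove the condition by redesigning the AP, which is assumed to observe the access probabilities but knows nothing about the ratios. For all positive ratios, including upload-only stations, the new game has a single equilibrium with non-null utility. It resists every coalition, divides the bandwidth in prescribed shares, and is Pareto optimal among all persistent access configurations. If the AP broadcasts one number, a local update reaches it from every interior starting point.**

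## I. Introduction

The Distributed Coordination Function (DCF) of IEEE 802.11 shares the channel fairly only as long as the stations respect the standard contention windows. A station that cares only about its own transmissions gains by shrinking its window, and the channel collapses when several stations do so [1].

Infrastructure networks offer a way out, because the downloads of a station are carried by the Access Point (AP) on the same channel. Tinnirello, Giarré and Neglia [2] studied stations that need uplink and downlink throughput in a common ratio $k$. Their main result [2, Props. 2.3 and 2.5] is that, for finite $k$, there is exactly one Nash equilibrium (NE) with non-null utility. It is Pareto optimal if its access probability $\tau^*$ does not exceed the value $\tau_x$ that maximizes the homogeneous uplink throughput. The journal version [3] extends existence and uniqueness to station-dependent ratios. It also uses known ratios to equalize the total bandwidth of the stations, a fairness goal that we adopt.

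The condition $\tau^*\le\tau_x$ fails for large $k$. Two remedies are given in [2]. One tunes the access probability of the AP and requires knowing $k$. The other suppresses acknowledgments (ACKs) and is meant for networks with negligible downlink traffic.

Other incentive schemes also start from a known target. Park and van der Schaar [4] enforce a given vector of access probabilities through the intervention of a manager, and examine its resistance to coalitions. Banchs et al. [5] enforce the symmetric optimum in a repeated game. In our setting the efficient points depend on the ratios, which are private. Intervention under private information is treated in [6] by means of explicit reports. Reports are also used by the egalitarian rules of Ghodsi et al. [7] and Li and Xue [8], which divide fixed resources among users with fixed-ratio needs. Our equilibrium allocation is egalitarian in their spirit, and it lies on the boundary of the 802.11 rate region, characterized by Subramanian and Leith [9].

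In this paper we improve the result of [2] in two steps, keeping its model of saturated stations with equal frame durations.

1. For a legacy AP with $CW_{min}\ge16$ and arbitrary finite positive ratios, one explicit inequality is necessary and sufficient both for Pareto optimality and for resistance to all coalitions (Proposition 2.2). We derive the largest bound on the mean ratio that guarantees these properties in every network (Proposition 2.3).
2. For an AP that observes the access probabilities, a single rule makes the conclusion unconditional (Proposition 3.1). It covers any mixture of bidirectional and upload-only stations, and uses neither the ratios nor reports from the stations. Pareto optimality now holds even against configurations in which the AP behaves differently.

Section II analyzes the legacy AP and Section III presents the new rule. Section IV shows how the stations can reach its equilibrium, and Section V concludes.

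## II. Contention with a legacy AP: a game-theoretic analysis

We use the persistent slotted model of [2], [10], with $n\ge2$ saturated stations. An idle slot lasts $\sigma$ and a busy slot lasts $T>\sigma$. We set $a=\sigma/T\in(0,1)$ and $b=1-a$.

### A. Station strategies and utility

Station $i$ chooses an access probability $\tau_i\in[0,1]$. When all probabilities are below 1 we use, as in [9], the odds $x_i=\tau_i/(1-\tau_i)$ and $y=\tau_{AP}/(1-\tau_{AP})$. Let $Q=\prod_i(1+x_i)$. The AP sees the collision probability $p=1-1/Q$, and a slot is idle with probability $P_{idle}=1/((1+y)Q)$.

We measure throughput in frames per time $T$. Station $i$ and the AP then transmit successfully at rates
$$\frac{x_i}{D}\quad\text{and}\quad\frac yD,\qquad\text{where } D=(1+y)Q-b. \tag{1}$$
A station with uplink throughput $S_u^i$, downlink throughput $S_d^i$ and ratio $k_i\in(0,\infty]$ has utility
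$$J_i=\min\{S_u^i,\;k_iS_d^i\}, \tag{2}$$
with $J_i=S_u^i$ if $k_i=\infty$. An outcome is a *strong equilibrium* if no coalition can change its strategies so that one member gains and none loses.

*Remark 2.1:* Call a throughput pair *matched* if $S_u^i>0$ and $S_d^i=S_u^i/k_i$. Any pair with at least the utility of a matched pair is at least as large in both components.

Throughout, $w_1,\dots,w_n$ are positive weights with sum 1. In this section all $k_i$ are finite, $S_u^i=x_i/D$ and $S_d^i=w_iy/D$. The game of [2] is the case $k_i=k$, $w_i=1/n$.

A legacy AP has a retry limit $R$ and windows $W(r)=\min\{2^rCW_{min},CW_{max}\}$. We assume $CW_{max}\ge CW_{min}\ge16$. Written in odds, its access law [2, Eq. (1)] is
$$y=Y(p)=\frac{\sum_{r=0}^Rp^r}{\sum_{r=0}^Rc_rp^r},\qquad c_r=\frac{W(r)-1}{2}. \tag{3}$$
The sequence $c_r$ is nondecreasing and log-concave. In particular $Y$ is nonincreasing. We write
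$$v(p)=-Y'(p),\qquad \eta(p)=\frac{(1-p)\,v(p)}{1+Y(p)}.$$

### B. Nash equilibria

We recall the known equilibrium, with its short proof.

*Proposition 2.1 ([2], [3]):* There is exactly one NE with non-null utility. It is given by
$$x_i^*=k_iw_iy^*,\qquad y^*=Y\Big(1-\prod_i(1+k_iw_iy^*)^{-1}\Big). \tag{4}$$

*Proof:* If some $\tau_j=1$, the downlink and all utilities vanish. Otherwise, since $Y$ is nonincreasing, (1) shows that $S_u^i$ increases strictly from 0 with $x_i$, while $y/D$ decreases strictly to 0 with $Q$. The best response is therefore the point where $x_i=k_iw_iy$. The equation for $y^*$ has one solution, because its right side is positive, continuous and nonincreasing. ■

### C. Pareto optimality and coalitions

The difficulty is that the AP becomes more aggressive when the stations back off together. We need to control this reaction over its whole range.

*Lemma 2.1:* For $0<p<1$ and $q=1-p$,
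$$v\le\tfrac47,\qquad qv\le\tfrac27,\qquad(1-qv)^2>p. \tag{5}$$

*Proof:* If $R=0$ then $v=0$, so let $R\ge1$. For $\vartheta>0$, let $\pi_\vartheta$ be the law on $\{0,\dots,R\}$ proportional to $\vartheta^r$. These laws increase stochastically with $\vartheta$. Let $\rho$ be the law proportional to $c_rp^r$. Denote the means of $\pi_p$ and $\rho$ by $\mu$ and $\mu+\delta$, so that $\mu\le p/q$ and $\delta\ge0$.

For a law $\pi$, put $\Phi(\pi)=2(\mathbb E_\pi r)^2-\mathbb E_\pi[r(r-1)]$. Differentiating (3) gives
$$pv=Y\delta,\qquad p^2Y''/Y=\Phi(\rho)-\Phi(\pi_p)-2\mu\delta. \tag{6}$$

*Step 1: $\Phi(\rho)\ge\Phi(\pi_p)$.* If $r,r'$ are independent with law $\pi_\vartheta$, then $\Phi(\pi_\vartheta)=\mathbb E[2rr'-r(r-1)]$. Given $r+r'=m$, the variable $r$ is uniform on its range. Moreover $2rr'-r(r-1)=U(r+1)-U(r)$, where $U(r)=r(r-1)(m+1-r)$. Telescoping yields
$$\Phi(\pi_\vartheta)=(R+1)\,\mathbb E[(r+r'-R)^+],$$
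which is nondecreasing in $\vartheta$.

Choose $\vartheta\ge p$ so that $\pi_\vartheta$ and $\rho$ have the same mean. We compare them by the standard sign-change argument for relatively log-concave laws [11]. Since $\rho/\pi_\vartheta$ is log-concave, either the laws coincide, or $\rho>\pi_\vartheta$ exactly on an integer interval $[r_1,r_2]$. In the second case
$$\sum_r(\rho(r)-\pi_\vartheta(r))(r-r_1)(r-r_2)\le0.$$
So the second moment of $\rho$ is at most that of $\pi_\vartheta$, and $\Phi(\rho)\ge\Phi(\pi_\vartheta)\ge\Phi(\pi_p)$.

*Step 2: $p\le1/2$.* Step 1 and (6) give $v'\le2v/q$, so $q^2v$ is nonincreasing. Hence
$$q^2v\le v(0)=\frac{c_1-c_0}{c_0^2}\le\frac{2\,CW_{min}}{(CW_{min}-1)^2}\le\frac{32}{225}<\frac17.$$
For $q\ge1/2$ this gives the first two bounds, and $(1-qv)^2\ge25/49>p$.

*Step 3: $p\ge1/2$.* Put $g_0=c_0$ and $g_l=(c_l-c_{l-1})\,\pi_p(r\ge l)$ for $1\le l\le R$. Then $\sum_lg_l=1/Y$, and $\rho$ is the mixture of the laws $\pi_p(\cdot\mid r\ge l)$ with weights $Yg_l$. The $l$-th of these laws has mean at most $l+\mu$, so $\delta\le Y\sum_l l\,g_l$.

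If $l\ge1$ and $g_l>0$, the window is below $CW_{max}$ before stage $l$, so $c_r\ge2^rc_0$ for $r<l$. Since $\pi_{1/2}(r)\ge2^{-r-1}$,
$$\sum_{j<l}g_j=\mathbb E_{\pi_p}\,c_{\min\{r,l-1\}}\ge\mathbb E_{\pi_{1/2}}\,c_{\min\{r,l-1\}}\ge\frac{l\,c_0}2.$$
Therefore $\sum_l l\,g_l\le(2/c_0)\sum_{j<l}g_jg_l\le1/(c_0Y^2)$. By (6), $v\le1/(pc_0)\le4/15$. This gives the first two bounds, and $(1-qv)^2\ge1-2qv>p$. ■

Define
$$\Psi(p,L)=(1-\eta(p))\,L+\frac{b\,(1-p)}{1+Y(p)}-1.$$
The next lemma shows that the uplink throughput has at most one peak when all odds are scaled by a common factor.

*Lemma 2.2:* Let $Q(t)$ be a nonconstant entire power series with nonnegative coefficients and $Q(0)=1$. Put $p=1-1/Q$, $L=tQ'/Q$ and $D(t)=(1+Y(p))Q-b$. For $t>0$, the derivative of $D(t)/t$ has the sign of $\Psi(p,L)$. It is negative near 0, vanishes at most once, and is positive after a zero.

*Proof:* Write $D=G(Q)$ and $q=1-p$. We have $dY/dQ=-q^2v$, which is nondecreasing on the whole range by the first sentence of Step 2. Thus
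$$G'=(1+Y)(1-\eta)>0,\qquad G''\ge-2q^2v. \tag{7}$$
The function $N=tD'-D$ equals $(1+Y)Q\,\Psi(p,L)$, and $N(0)<0$. It suffices to prove that $N'>0$ at every zero of $N$.

Comparing coefficients gives $t^2Q''\ge2(tQ'-Q+1)=2(L-p)/q$. Hence
$$tN'=G''(QL)^2+G't^2Q''\ge-2vL^2+\frac{2(1+Y)(1-\eta)(L-p)}{q}.$$
Let $\nu=v/(1+Y)$ and $\kappa=(a+Y)/(1+Y)\in(0,1)$, so that $\eta=q\nu$. At a zero of $N$ we have $(1-\eta)L=p+q\kappa$, and so
$$\frac{tN'}{2(1+Y)}\ge\kappa+p\nu-\frac{\nu\,(p+q\kappa)^2}{(1-\eta)^2}.$$
For fixed $p$ and $\nu$, the right side is concave in $\kappa$. At $\kappa=0$ it equals $p\nu\,(1-p/(1-\eta)^2)$, which is nonnegative by (5). At $\kappa=1$ it equals
$$1-\eta-\nu\big((1-\eta)^{-2}-1\big)\ge\frac57-\frac47\cdot\frac{24}{25}>0.$$
It is therefore positive for $0<\kappa<1$. ■

*Proposition 2.2:* For a legacy AP with $CW_{min}\ge16$, finite positive ratios and any positive weights, the following properties of the NE (4) are equivalent:

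(a) it is a strong equilibrium;

(b) it is Pareto optimal among the outcomes of the game;

(c) it satisfies
$$(1-\eta(p^*))\sum_i\tau_i^*+\Big(1-\frac\sigma T\Big)P_{idle}^*\le1. \tag{8}$$

*Proof:* Apply Lemma 2.2 to $Q(t)=\prod_i(1+tx_i^*)$. At $t=1$ we have $L=\sum_i\tau_i^*$, so (8) says that $\Psi\le0$ there. Clearly (a) implies (b).

If (8) fails, the outcome $t\boldsymbol x^*$ with $t$ slightly below 1 has a smaller $D(t)/t$ and a smaller $Q$. Every uplink and every downlink throughput increases, so (b) fails.

Now assume (8), and let a coalition move to $\boldsymbol x'$ without hurting any member. No $\tau_i'$ equals 1, since all utilities would vanish. By Remark 2.1 the downlink throughput does not decrease. Hence $\prod_i(1+x_i')\le Q(1)$, and by (7) the new denominator in (1) is $tD(1)$ for some $t\le1$.

Remark 2.1 also gives $x_i'\ge tx_i^*$ for the members. The same inequality holds for the other stations because $t\le1$. Since $G$ is increasing, $tD(1)\ge D(t)$. But (8) and Lemma 2.2 make $D(t)/t$ strictly decreasing on $(0,1]$, so $t=1$. Then $\boldsymbol x'\ge\boldsymbol x^*$ and $\prod_i(1+x_i')\le Q(1)$ force $\boldsymbol x'=\boldsymbol x^*$. ■

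For $Q(t)=(1+t)^n$, Lemma 2.2 proves the single-peak property stated without proof in [2, Remark 2.3]. In the homogeneous game (8) is thus the condition $\tau^*\le\tau_x$.

Condition (8) can be guaranteed from the mean ratio $K=\sum_iw_ik_i$ alone. Put $\bar Y(\zeta)=Y(1-e^{-\zeta})$. By Lemma 2.2 with $Q(t)=e^t$, and because $\eta\le2/7$, the equation $\Psi(1-e^{-\zeta},\zeta)=0$ has exactly one positive root $\zeta_0$. Let $K_0=\zeta_0/\bar Y(\zeta_0)$. This number depends only on $a$ and on the backoff parameters.

*Proposition 2.3:* Under the assumptions of Proposition 2.2, the NE is strong whenever $K\le K_0$. For each $K>K_0$, the NE of the homogeneous game with $k=K$ is not Pareto optimal once $n$ is large. Moreover $K_0>5/2$.

*Proof:* At the NE put $\zeta=\log Q$. Then $\sum_i\tau_i^*\le\zeta\le\sum_ix_i^*=K\bar Y(\zeta)$. Since $\zeta/\bar Y(\zeta)$ is strictly increasing, $K\le K_0$ implies $\zeta\le\zeta_0$. Hence $\Psi(p^*,\sum_i\tau_i^*)\le\Psi(p^*,\zeta)\le0$.

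In the homogeneous game $x_i^*\le KY(0)/n$, so $\sum_i\tau_i^*$, $\zeta$ and $K\bar Y(\zeta)$ differ by $O(1/n)$. They converge to the root of $\zeta=K\bar Y(\zeta)$. For $K>K_0$ this root exceeds $\zeta_0$, and (8) eventually fails.

Finally let $y_0=\bar Y(\zeta_0)\le2/15$. The equation for $\zeta_0$ gives $(1-\zeta_0)e^{\zeta_0}\le1/(1+y_0)$. If $\zeta_0<1$, the left side is at least $1-\zeta_0^2$. So in all cases $\zeta_0^2\ge y_0/(1+y_0)$, and
$$K_0\ge(y_0(1+y_0))^{-1/2}\ge15/\sqrt{34}>5/2.\qquad■$$

## III. Mechanism design with unknown ratios

We now allow any $k_i\in(0,\infty]$ and replace the legacy law. As in [2, Sec. III], the AP can set its own access probability, observes the $\tau_i$, and can discard received frames without acknowledging them. A discarded frame does not count as throughput. The AP also chooses how to split the downlink.

### A. The boundary of the rate region

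For a vector of odds $\boldsymbol z=(z_0,\dots,z_n)\ge0$, where $z_0$ belongs to the AP, let $s_r$ be its $r$-th elementary symmetric polynomial. Put
$$D(\boldsymbol z)=\prod_j(1+z_j)-b,\qquad E(\boldsymbol z)=\sum_{r\ge2}(r-1)s_r,\qquad F(\boldsymbol z)=\sum_{r\ge3}(r-2)s_r.$$
Expanding the products gives
$$E=1+\Big(\sum_j\frac{z_j}{1+z_j}-1\Big)\prod_j(1+z_j), \tag{9}$$
$$D=a+s_1+E-F,\qquad\partial_jF=E|_{z_j=0}. \tag{10}$$
On vectors with at least two positive entries, $E$ is strictly increasing in each coordinate.

We call $\boldsymbol z$ a *boundary vector* if $E(\boldsymbol z)=a$. By (9), this is the boundary condition of [9, Lemma 1]. We derive the consequences that we need. Let $\gamma\in(0,1)$ solve $(1-\gamma)e^\gamma=b$. Since $a=\sum_{r\ge2}(r-1)\gamma^r/r!$, we have $\gamma\le\sqrt{2a}$.

*Lemma 3.1:* Let $\boldsymbol z$ be a boundary vector.

(a) $D(t\boldsymbol z)>tD(\boldsymbol z)$ for all positive $t\ne1$.

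(b) If $\boldsymbol z'/D(\boldsymbol z')\ge\boldsymbol z/D(\boldsymbol z)$, then $\boldsymbol z'=\boldsymbol z$.

(c) $s_1\ge\gamma$ and $s_1/D(\boldsymbol z)\ge e^{-\gamma}$.

*Proof:* The function $D(t\boldsymbol z)-tD(\boldsymbol z)$ is strictly convex. At $t=1$ it vanishes and has derivative $E-a=0$. This proves (a).

For (b), put $t=D(\boldsymbol z')/D(\boldsymbol z)$. Then $\boldsymbol z'\ge t\boldsymbol z$ and $tD(\boldsymbol z)=D(\boldsymbol z')\ge D(t\boldsymbol z)$. So $t=1$ and $\boldsymbol z'=\boldsymbol z$.

For (c), the inequalities $s_r\le s_1^r/r!$ give $s_1\ge\gamma$. With $t=\gamma/s_1$, part (a) gives $s_1/D(\boldsymbol z)\ge\gamma/D(t\boldsymbol z)\ge\gamma/(e^\gamma-b)=e^{-\gamma}$. ■

### B. The budget rule

The AP gives each station a budget of odds, and spends on the downlink of that station whatever it does not use on the uplink. For a level $\beta>0$, define
$$\hat x_i=\min\{x_i,w_i\beta\},\quad y_i=w_i\beta-\hat x_i,\quad y=\sum_iy_i,\quad\boldsymbol z=(y,\hat x_1,\dots,\hat x_n). \tag{11}$$
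Both $\hat x_i$ and $y_i$ are nondecreasing in $\beta$, and $s_1(\boldsymbol z)=\beta$. If $\boldsymbol x\ne0$, then $\boldsymbol z$ has at least two positive entries, and $E(\boldsymbol z)$ increases continuously and strictly from 0 to $\infty$ with $\beta$. Hence a unique level $\beta(\boldsymbol x)$ makes $\boldsymbol z$ a boundary vector, and it is continuous in $\boldsymbol x$.

Under the *budget rule*, the AP evaluates (11) at $\beta(\boldsymbol x)$. It contends with odds $y$ and splits its frames in proportion to the $y_i$. It accepts a frame received from station $i$ with probability $\hat x_i/x_i$. Thus
$$S_u^i=\frac{\hat x_i}{D},\qquad S_d^i=\frac{y_i}{D},\qquad D=D(y,\boldsymbol x). \tag{12}$$
The denominator contains the actual odds $x_i$, since discarded frames still occupy the channel. The AP discards all frames of a station that plays $\tau_i=1$. At such outcomes, and at $\boldsymbol x=0$, all utilities are zero.

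A deviation changes $\beta$. It therefore changes how the budgets of the other stations are split, and may push them over budget. The following lemma shows that no coalition can profit from these effects.

*Lemma 3.2:* Let $\boldsymbol x,\boldsymbol x'$ be nonzero vectors of finite odds that agree outside a nonempty set $C$. Suppose that each $i\in C$ satisfies $x_i\le w_i\beta(\boldsymbol x)$, and that neither of its two throughputs is smaller at $\boldsymbol x'$ than at $\boldsymbol x$. Then $\boldsymbol x'=\boldsymbol x$.

*Proof:* Primes refer to $\boldsymbol x'$. Let $t=D'/D$ be the ratio of the denominators in (12). The hypothesis reads
$$\hat x_i'\ge t\hat x_i,\qquad y_i'\ge ty_i\qquad(i\in C). \tag{13}$$
Adding the two inequalities gives $\beta'\ge t\beta$. Put $\omega_j=(1+x_j)/(1+\hat x_j)\ge1$ and $\omega=\prod_j\omega_j$. Then $\omega_i=1$ for $i\in C$, and
$$D=\omega\,(D(\boldsymbol z)+b)-b\ge\omega D(\boldsymbol z). \tag{14}$$

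*Case 1: $t\ge1$.* Here $\beta'\ge\beta$, so (11) and (13) give $\boldsymbol z'\ge\boldsymbol z$. Both are boundary vectors, so they are equal. Hence $\beta'=\beta$ and $t=1$. Now $y'=y$, $\boldsymbol x'\ge\boldsymbol x$ and $D'=D$, which imply $\boldsymbol x'=\boldsymbol x$.

*Case 2: $t<1$ and $\beta'\ge\beta$.* Outside $C$ we have $y_j'\ge y_j$, so $y'\ge ty$. Also $1+x_j'\ge\omega_j(1+t\hat x_j)$ for every $j$. Lemma 3.1(a) yields the contradiction
$$D'\ge\omega\,(D(t\boldsymbol z)+b)-b>t\omega D(\boldsymbol z)+(\omega-1)b\ge tD.$$

*Case 3: $t<1$ and $\beta'<\beta$.* Outside $C$, neither $\hat x_j$ nor $y_j$ increases. In particular $\omega'\ge\omega$. For $i\in C$, (13) gives
$$(\hat x_i'-\hat x_i)^++(y_i'-y_i)^+\le(\hat x_i'-t\hat x_i)+(y_i'-ty_i)=w_i(\beta'-t\beta).$$
Consequently $\sum_j(z_j'-z_j)^+\le\beta'-t\beta$.

By (10), the partial derivatives of $F$ lie in $[0,a]$ on the box $[0,\boldsymbol z']$. Taking the minimum componentwise, we obtain
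$$F(\boldsymbol z')-F(\boldsymbol z)\le F(\boldsymbol z')-F(\min\{\boldsymbol z,\boldsymbol z'\})\le\beta'-t\beta.$$
On boundary vectors $D(\boldsymbol z)=2a+s_1-F(\boldsymbol z)$, again by (10). Therefore
$$D(\boldsymbol z)-D(\boldsymbol z')\le(\beta-\beta')+(\beta'-t\beta)=(1-t)\beta.$$
Using $\omega'\ge\omega$, $\beta<D(\boldsymbol z)$ and (14), we reach the contradiction
$$(1-t)D=D-D'\le\omega\,(D(\boldsymbol z)-D(\boldsymbol z'))\le(1-t)\,\omega\beta<(1-t)D.\qquad■$$

### C. The equilibrium

Let $\theta_i=k_i/(1+k_i)$, with $\theta_i=1$ if $k_i=\infty$. Define
$$\boldsymbol m=\Big(\sum_iw_i(1-\theta_i),\;w_1\theta_1,\dots,w_n\theta_n\Big),$$
and let $\beta^*$ be the unique positive root of $E(\beta^*\boldsymbol m)=a$. We can now state our main result.

*Proposition 3.1:* Under the budget rule, for every $n\ge2$, $a\in(0,1)$, positive weights and ratios $k_i\in(0,\infty]$, the outcome $x_i^*=w_i\theta_i\beta^*$ has the following properties.

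(a) It is the only NE, apart from the null outcomes in which at least two stations play $\tau=1$.

(b) It is a strong equilibrium. In fact, every deviation of a coalition strictly hurts one of its members.

(c) It is Pareto optimal among all *persistent configurations*, that is, all choices of the $n+1$ access probabilities, the downlink split and the acceptance probabilities.

(d) No frame is discarded, and $S_u^i+S_d^i=w_iS$, where the total throughput satisfies $S\ge e^{-\gamma}\ge e^{-\sqrt{2\sigma/T}}$.

*Proof:* Fix finite odds for all stations but $i$. In (11), replace $(\hat x_i,y_i)$ by $(w_i\theta_i\beta,\;w_i(1-\theta_i)\beta)$. The resulting $E(\boldsymbol z)$ runs continuously from 0 to $\infty$, so it equals $a$ at some $\beta$. Choosing $x_i=w_i\theta_i\beta$ gives an outcome with
$$x_i=w_i\theta_i\,\beta(\boldsymbol x). \tag{15}$$
There station $i$ is within its budget and its throughput pair is matched. By Remark 2.1 and Lemma 3.2 with $C=\{i\}$, every other strategy is strictly worse. So the best response is unique, has positive utility, and is characterized by (15).

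An outcome in which exactly one station plays $\tau=1$ is thus not a NE. If two stations play $\tau=1$, no unilateral deviation gives positive utility. An outcome with finite odds is a NE exactly when it is nonzero and (15) holds for all $i$. This means that $\boldsymbol z=\beta\boldsymbol m$ and $\beta=\beta^*$, which proves (a).

At $\boldsymbol x^*$ all stations are within budget and all pairs are matched. Remark 2.1 and Lemma 3.2 give (b).

For (c), take a persistent configuration that gives every station at least its equilibrium utility. At least two stations have positive uplink throughput, so no node transmits with probability 1. Let $\boldsymbol z'$ be the vector of odds. By Remark 2.1, $\boldsymbol z'/D(\boldsymbol z')\ge\beta^*\boldsymbol m/D(\beta^*\boldsymbol m)$, and Lemma 3.1(b) gives $\boldsymbol z'=\beta^*\boldsymbol m$. No uplink throughput then exceeds its equilibrium value, which equals the equilibrium utility.

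Part (d) follows from (12) and Lemma 3.1(c), with $S=\beta^*/D(\beta^*\boldsymbol m)$. ■

No AP can remove the null equilibria in (a), because a station facing a permanent transmitter can neither send nor receive. Equal weights give equal total bandwidth to all stations, and other weights give the rest of the Pareto frontier.

*Remark 3.1:* Let $(J_i)$ be any positive utility vector that is Pareto optimal among persistent configurations, and take $w_i$ proportional to $J_i/\theta_i$. The equilibrium utilities $w_i\theta_iS$ are proportional to the $J_i$. Both vectors are Pareto optimal, so they coincide.

For the 802.11b setting of [2], where $a\approx0.012$, part (d) guarantees $S\ge0.85$ for any number of stations and any ratios. As an example, take $n=2$, equal weights, $k_1=\infty$ and $k_2=1$. With a legacy AP, station 2 has zero utility at every NE. With the budget rule, $\beta^*$ solves $5\beta^2+\beta^3=16a$, and the two stations share $S\approx0.89$ equally.

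## IV. Game-based MAC scheme: reaching the equilibrium

The AP computes $\beta(\boldsymbol x)$ by solving one monotone scalar equation. Suppose that it broadcasts this number at each step $\ell$, for instance in its beacons. Each station can then move toward (15) using only its own ratio and weight:
$$x_i(\ell+1)=x_i(\ell)^{2/3}\,\big(w_i\theta_i\,\beta(\boldsymbol x(\ell))\big)^{1/3}. \tag{16}$$
The exponents come from the following bound.

*Lemma 4.1:* For $\boldsymbol x\ne0$ and $\lambda\ge1$, we have $\beta(\lambda\boldsymbol x)\ge\lambda^{-2}\beta(\boldsymbol x)$.

*Proof:* Evaluate (11) at the odds $\lambda\boldsymbol x$ and the level $\lambda^{-2}\beta(\boldsymbol x)$, and let $h(\lambda)=E(\boldsymbol z)$. This function is continuous and piecewise smooth, and $h(1)=a<1$. It suffices to show that $h'\le0$ wherever $h<1$, since then $h(\lambda)\le a$ for all $\lambda\ge1$.

Let $I$ be the set of stations within budget. We have $\lambda\,d\hat x_i/d\lambda=\hat x_i$ for $i\in I$, while the other $\hat x_i$ decrease. Also $\lambda\,dy/d\lambda\le-2y-\sum_{i\in I}\hat x_i$. Since $E$ is symmetric and affine in each variable, $\partial_iE-\partial_0E=(y-\hat x_i)\,\partial_i\partial_0E$. Hence
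$$\lambda h'\le\sum_{i\in I}\hat x_i(\partial_iE-\partial_0E)-2y\,\partial_0E\le y\Big(\sum_{i=1}^n\hat x_i\,\partial_i\partial_0E-2\,\partial_0E\Big).$$
Put $\hat Q=\prod_i(1+\hat x_i)$ and $\hat L=\sum_i\hat x_i/(1+\hat x_i)$. Then $\partial_0E=\hat Q\hat L$ and $\sum_i\hat x_i\partial_i\partial_0E\le\hat Q\hat L(\hat L+1)$. By (9), $h<1$ implies $\hat L<1$, and so $h'\le0$. ■

*Proposition 4.1:* Under the budget rule, the simultaneous iteration (16) converges to $\boldsymbol x^*$ from every $\boldsymbol x(0)\in(0,\infty)^n$. If a coalition runs (16) with false ratios in $(0,\infty]$ and no member loses at the limit, then no member gains.

*Proof:* Put $\xi_i=x_i/(w_i\theta_i)$, so that $\xi_i(\ell+1)=\xi_i(\ell)^{2/3}\beta(\boldsymbol x(\ell))^{1/3}$. Each step multiplies $\log(\xi_i/\xi_j)$ by $2/3$.

Lemma 3.1(c) gives $\beta\ge\gamma$, so the $\xi_i$ stay bounded away from 0. The inequality
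$$a\ge s_2(\boldsymbol z)\ge\min\{x_1,w_1\gamma\}(1-w_1)\,\beta$$
then bounds $\beta$ from above. The trajectory thus stays in a compact subset of $(0,\infty)^n$. By uniform continuity,
$$\xi_1(\ell+1)=M(\xi_1(\ell))+o(1),\qquad M(\xi)=\big(\xi^2\,\beta(\xi w_1\theta_1,\dots,\xi w_n\theta_n)\big)^{1/3}.$$

The map $M$ is continuous, and it is nondecreasing by Lemma 4.1. At the odds $(\xi w_i\theta_i)_i$, the trial level $\xi$ gives $\boldsymbol z=\xi\boldsymbol m$ in (11). Hence $M(\xi)-\xi$ has the sign of $a-E(\xi\boldsymbol m)$, which is the sign of $\beta^*-\xi$. The upper limit $\bar\xi$ of $\xi_1(\ell)$ satisfies $\bar\xi\le M(\bar\xi)$, so $\bar\xi\le\beta^*$. In the same way the lower limit is at least $\beta^*$. This proves convergence.

The second claim follows the usual argument for egalitarian rules [7], [8]. The limit is the equilibrium for the false ratios. Let $S'$ be its total throughput. By Remark 2.1, no throughput of a member has decreased, so $S'\ge S$. The other stations keep their proportions, so none of their throughputs has decreased either. By Proposition 3.1(c), nobody gains. ■

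## V. Conclusions

With a legacy AP whose minimum window is at least 16, and finite ratios, the equilibrium of the bidirectional access game is Pareto optimal exactly when it resists all coalitions, and (8) decides both properties. With the budget rule they hold for all positive ratios, although the AP is never told the ratios and discards no frame at equilibrium.

Our results concern the saturated slotted model with equal frame durations and the utility (2). Sections III and IV also assume that the AP observes the access probabilities exactly. Estimators for these probabilities are described in [2, Sec. IV]; we have not analyzed the effect of their errors, nor simulated the scheme.

## References

[1] M. Cagalj, S. Ganeriwal, I. Aad, J.-P. Hubaux, "On selfish behavior in CSMA/CA networks", *Proc. IEEE Infocom*, 2005.

[2] I. Tinnirello, L. Giarré, G. Neglia, "MAC design for WiFi infrastructure networks: a game-theoretic approach", arXiv:1008.4463, 2010.

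[3] I. Tinnirello, L. Giarré, G. Neglia, "MAC design for WiFi infrastructure networks: a game-theoretic approach", *IEEE Trans. Wireless Communications*, vol. 10, no. 8, 2011.

[4] J. Park, M. van der Schaar, "Stackelberg contention games in multiuser networks", arXiv:0810.0745, 2008.

[5] A. Banchs, J. Ortin, A. Garcia-Saavedra, D. J. Leith, P. Serrano, "Thwarting selfish behavior in 802.11 WLANs", arXiv:1311.6280, 2013.

[6] L. Canzian, Y. Xiao, W. Zame, M. Zorzi, M. van der Schaar, "Designing information revelation and intervention with an application to flow control", arXiv:1207.4044, 2012.

[7] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, I. Stoica, "Dominant resource fairness: fair allocation of multiple resource types", *Proc. USENIX NSDI*, 2011.

[8] J. Li, J. Xue, "Egalitarian division under Leontief preferences", *Economic Theory*, vol. 54, no. 3, pp. 597–622, 2013.

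[9] V. G. Subramanian, D. J. Leith, "Convexity conditions for 802.11 WLANs", arXiv:1206.3120, 2012.

[10] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function", *IEEE J. Selected Areas in Communications*, vol. 18, no. 3, pp. 535–547, 2000.

[11] W. Whitt, "Uniform conditional variability ordering of probability distributions", *J. Applied Probability*, vol. 22, 1985.
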